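\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[parfill]{parskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Vp}{\mathcal{V}}
\newcommand{\Mp}{\mathcal{M}}
\newcommand{\Kp}{\mathcal{K}}
\newcommand{\Id}{\mathbf{Id}}
\newcommand{\ten}{\otimes}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\dotprod}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{note}[theorem]{Notation}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Randomly Started Alternating Least Squares for Rank-One Approximation in High Order: Separated Terms and a Sharp Rank Threshold for Random Tensors}
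\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The alternating least squares (ALS) method for rank-one approximation always converges to a critical point. We ask which point it finds from a random start when the tensor has high order $d$ and is a sum of $r$ non-orthogonal rank-one terms. The mode sizes may be as small as two.

Suppose first that the mean squared sine of the angles between the factors of any two terms is at least a fixed $\delta>0$. If $\log r=o(d^{1/7})$, one sweep finds a term, up to a vanishing error, with probability tending to one. If $r\le e^{cd}$ and $d$ is large, the limit is a best rank-one approximation with probability at least $(rd)^{-C}$. Here $c$ and $C$ depend only on $\delta$, and the weights are arbitrary.

For uniformly random factors in $\R^n$, Gaussian weights and fixed $n$, we determine the exact exponential growth rate $\rho_n$ of the rank that ALS can handle. For example, $\rho_2=e/2$. If $r\le\rho^d$ with $\rho<\rho_n$, any unbounded number of restarts, with two sweeps each, finds a term up to an exponentially small error with probability tending to one. If $\rho^d\le r\le n^d$ with $\rho>\rho_n$, every method that uses subexponentially many adaptive linear measurements of the tensor fails to do so.
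\end{abstract}

{\bf Keywords}: alternating least squares, high order tensors, overcomplete canonical decomposition, basin of attraction, random energy model, query complexity.

{\bf MSC}: 15A69, 60F10, 65K05, 68Q17, 90C26.

\section{Introduction}\label{sec:intro}

Let $\Vp=\bigotimes_{\mu=1}^d\R^{n_\mu}$, with $d\ge3$ and $n_\mu\ge2$, carry the Euclidean inner product. For a system of vectors $p=(p_1,\dots,p_d)$ put $U(p):=p_1\ten\dots\ten p_d$. Given $b\in\Vp$, the task is to minimise $\|b-U(p)\|$, and $\Mp_b$ denotes the set of optimal tensors $U(p)$. In high-dimensional applications \cite{BM05} the order $d$ is large, the mode sizes are moderate, and $b$ has the form
\begin{equation}\label{eq:b}
 b=\sum_{j=1}^r\lambda_ju_j,\qquad u_j=\bigotimes_{\mu=1}^d b_{j\mu},\qquad \|b_{j\mu}\|=1,\quad\lambda_j\neq0 .
\end{equation}
We call $r$ the rank of this representation. A \emph{micro step} of the alternating least squares (ALS) method minimises $\|b-U(p)\|$ over one vector $p_\mu$. A \emph{sweep} consists of the micro steps $\mu=1,\dots,d$.

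Uschmajew \cite{Usch} proved that the iteration always converges to a critical point. Hu and Li \cite{HuLi} proved R-linear convergence for almost all $b$. These results do not say which critical point is found, and finding an element of $\Mp_b$ is NP-hard in general \cite{HL13}. More is known when the factors in each mode are orthogonal \cite{ZG01,Moh13,EK15} or nearly orthogonal. Anandkumar, Ge and Janzamin \cite{AGJ} treat incoherent factors in $\R^n$ at fixed order. They obtain local guarantees for $r=o(n^{d/2})$, and global ones for $d=3$ and $r=O(n)$ after a spectral initialisation. Sharan and Valiant \cite{SV17} analyse random starts for $d=3$ and comparable weights, under the assumption of random factors with $r=o(n)$ or of coherence $o(r^{-2})$. Related results for ALS of higher rank are in \cite{HINW}. For random tensors of fixed even order and sufficiently overcomplete rank, Wu and Zhou \cite{WZ} show that the symmetric power method needs at least polynomially many steps. Explaining the success of randomly started ALS for $r\gg n$ is listed as an open problem in \cite[Section 7.4]{JGKA}. We address this question for large $d$, without any incoherence in the individual modes.

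\begin{note}
We write $\N_d:=\{1,\dots,d\}$, $\lmax:=\max_j|\lambda_j|$ and
\[
 s_{ij\mu}:=\sin\angle[b_{i\mu},b_{j\mu}]=\sqrt{1-\dotprod{b_{i\mu}}{b_{j\mu}}^2}.
\]
A \emph{random run} is the ALS iteration whose initial guess $q=(q_1,\dots,q_d)$ has independent, uniformly distributed directions, independent of $b$. The letters $c,C$ denote positive constants that may change from line to line.
\end{note}

Two examples lead to our results.

\begin{example}\label{ex:orth}
Espig and Khachatryan \cite[Example 1.2]{EK15} consider (\ref{eq:b}) with orthonormal factors. They show that a term which dominates the others in every mode keeps doing so and attracts the iteration. They also observe that convergence becomes faster as $d$ grows, and that the regions of dominance of a large and a small term become almost equal in size. This suggests that high order helps ALS.

Their argument has two limits. Orthogonality forces $r\le\min_\mu n_\mu$. Moreover, for $r=2$ and fixed weights, a random start satisfies their condition only with probability $O(2^{-d})$. We shall use a dominance condition that is summed over the modes, and we replace orthogonality by
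\begin{equation}\label{eq:sep}
 \frac1d\sum_{\mu=1}^d s_{ij\mu}^2\ge\delta\qquad\text{for all }i\ne j .
\end{equation}
We then call $b$ \emph{$\delta$-separated}. In many modes the factors of two such terms may coincide.

Fix $\delta>0$ and let $d$ be large. Theorem \ref{thm:sep} applies to every $\delta$-separated tensor, with arbitrary weights and mode sizes. For $\log r=o(d^{1/7})$, one sweep of a random run finds a term with probability $1-o(1)$. For $r\le e^{cd}$, a random run converges to a best rank-one approximation with probability at least $(rd)^{-C}$. So polynomially many restarts of plain ALS solve the global problem on this class. If the weights are not too different, rank-one sweeps also recover the whole decomposition (Corollary \ref{cor:cp}).
\end{example}

\begin{example}\label{ex:random}
How large can the rank be? Fix $n\ge2$ and let all $n_\mu=n$. In the \emph{random model}, the $b_{j\mu}$ are uniform on the unit sphere, the $\lambda_j$ are standard Gaussian, and all of them are independent. Let $x$ be one coordinate of a uniform unit vector in $\R^n$. With the digamma function $\psi$, define
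\begin{equation}\label{eq:rho}
 \rho_n:=\exp\E\big[nx^2\log(nx^2)\big]=n\exp\Big(\psi\big(\tfrac32\big)-\psi\big(\tfrac n2+1\big)\Big)\in(1,n).
\end{equation}
At the initial guess, $\dotprod{b}{U(q)}$ is a sum of $r$ independent products. Such sums are known from Derrida's random energy model \cite{Der81,BBM05}. Below $r\approx\rho_n^d$ a few summands carry the sum, and above it the sum is asymptotically Gaussian.

We prove that this static transition is also the threshold for the algorithm. Let $r\le\rho^d$ with $\rho<\rho_n$. Then most terms have a basin of attraction of measure of order $1/r$, and two sweeps reach the term up to an exponentially small error (Theorem \ref{thm:below}). Two sweeps use only $2nd$ linear measurements of $b$. Now let $\rho^d\le r\le n^d$ with $\rho>\rho_n$. Then every method needs exponentially many adaptive linear measurements to find a term (Theorem \ref{thm:above}). Thus ALS attains the best exponential growth rate of the rank among all methods with subexponentially many measurements.
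\end{example}

The proofs are probabilistic and concern large $d$. They give no information for small orders such as $d=3$. The idea that dominance persists, and the matrices $M_{\nu,\mu}$ below, are taken from \cite{EK15}. That the term with the largest weighted initial correlation wins was shown for incoherent tensors of order three in \cite{SV17}. Random energy models have been used in a similar way for the storage capacity of dense associative memories \cite{LM24}.

\section{The Alternating Least Squares Algorithm}\label{sec:als}

This section is deterministic. It gives two criteria under which a run approaches a given term of (\ref{eq:b}).

\begin{note}[$T_\mu$, $M_{\nu,\mu}$]
For $w\in\Vp$, let $T_\mu(p,w)\in\R^{n_\mu}$ be the contraction of $w$ with all $p_\xi$, $\xi\neq\mu$. For $\nu\ne\mu$, let $M_{\nu,\mu}(p,w)$ be the matrix obtained by contracting $w$ with all $p_\xi$, $\xi\notin\{\nu,\mu\}$. Thus $T_\mu(p,w)=M_{\nu,\mu}(p,w)p_\nu$. Matrices carry the spectral norm.
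\end{note}

The micro step in mode $\mu$ is
\begin{equation}\label{eq:micro}
 p_\mu\ \longleftarrow\ \frac{T_\mu(p,b)}{\prod_{\nu\ne\mu}\|p_\nu\|^2}.
\end{equation}
After it, the represented tensor is the orthogonal projection of $b$ onto the line through $U(p)$. We denote this tensor after $k\ge1$ sweeps by $v_k$. It depends only on the lines spanned by the $p_\mu$, so we may rescale these vectors at any time.

Fix $j$ and put $R_j:=b-\lambda_ju_j$. Suppose that $\dotprod{p_\nu}{b_{j\nu}}\ne0$ for $\nu\ne\mu$, and that
\[
 z:=\frac{T_\mu(p,R_j)}{\lambda_j\prod_{\nu\ne\mu}\dotprod{p_\nu}{b_{j\nu}}}
\]
satisfies $\|z\|\le\frac12$. Up to scaling, (\ref{eq:micro}) then becomes
\begin{equation}\label{eq:chart}
 p_\mu\ \longleftarrow\ \frac{b_{j\mu}+z}{1+\dotprod{b_{j\mu}}{z}},
 \qquad\text{and then}\qquad
 \tan\angle[p_\mu,b_{j\mu}]=\|p_\mu-b_{j\mu}\|\le2\|z\| .
\end{equation}

\begin{defn}[capture]
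Let
\[
 \Kp_j:=\{p:\ \dotprod{p_\mu}{b_{j\mu}}=1\text{ and }\|p_\mu-b_{j\mu}\|\le1/d\text{ for all }\mu\in\N_d\},
\]
and let $0<\eps\le1/(16d)$. Term $j$ is \emph{$\eps$-isolated} if $\|M_{\nu,\mu}(p,R_j)\|\le\eps|\lambda_j|$ for all $p\in\Kp_j$ and $\nu\ne\mu$. A run is \emph{captured by term $j$ after $k$ sweeps with accuracy $\eps$} if this term is $\eps$-isolated and, after sweep $k$, $\tan\angle[p_\mu,b_{j\mu}]\le4\eps$ for all $\mu$.
\end{defn}

Note that $1\le\|U(p)\|^2\le e^{1/d}<2$ on $\Kp_j$. The next lemma holds for an arbitrary remainder $R_j$.

\begin{lemma}\label{lem:local}
Let term $j$ be $\eps$-isolated.
\begin{itemize}
\item[(a)] Every run started in $\Kp_j$ is captured after one sweep with accuracy $\eps$. The sweep is a contraction of $\Kp_j$ with factor $2d\eps$ in the norm $\max_\mu\|p_\mu\|$. We write $v_j^*$ for the tensor that belongs to its fixed point.
\item[(b)] If a run is captured by term $j$ after $k$ sweeps with accuracy $\eps$, then $v_l\to v_j^*$. For all $l\ge k$ we have $v_l=\lambda'U(p)$ with $p\in\Kp_j$ and
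\[
 |\lambda'/\lambda_j-1|\le4\eps,\qquad \|v_l-\lambda_ju_j\|\le5\sqrt d\,\eps\,|\lambda_j| .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) On $\Kp_j$ we have $\|z\|\le2\eps\le\frac18$. By (\ref{eq:chart}) the new tangent is at most $4\eps\le1/d$, so each micro step preserves $\Kp_j$. On this convex set $z$ is a $d\eps$-Lipschitz function of $p$, since its derivative with respect to $p_\nu$ is $M_{\nu,\mu}(p,R_j)/\lambda_j$. The update (\ref{eq:chart}) is $2$-Lipschitz in $z$ for $\|z\|\le\frac18$. Hence the distance between two runs does not grow during a sweep, and each updated component differs by at most $2d\eps$ times the initial distance.

(b) Convergence follows from (a). We have $\lambda'=(\lambda_j+\dotprod{R_j}{U(p)})/\|U(p)\|^2$, where $|\dotprod{R_j}{U(p)}|\le2\eps|\lambda_j|$ and $1\le\|U(p)\|^2\le e^{16d\eps^2}\le e^\eps$. This gives the first estimate. For $w:=U(p)/\|U(p)\|$,
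\[
 \|v_l-\lambda_ju_j\|\le|\lambda_j|\sin\angle[u_j,w]+|\dotprod{R_j}{w}|\le(4\sqrt d+1)\,\eps\,|\lambda_j| .\qedhere
\]
\end{proof}

The first criterion is the summed dominance condition. For an initial guess $q$ with all $\dotprod{b_{j\nu}}{q_\nu}\ne0$, put
\begin{equation}\label{eq:D}
 Y_{ij\nu}:=\log\left|\frac{\dotprod{b_{i\nu}}{q_\nu}}{\dotprod{b_{j\nu}}{q_\nu}}\right|,\qquad
 D_{ij\mu}:=\log\left|\frac{\lambda_i}{\lambda_j}\right|-\frac12\sum_{\nu<\mu}s_{ij\nu}^2+\sum_{\nu>\mu}Y_{ij\nu}.
\end{equation}
Term $j$ \emph{dominates at $q$ with margin $g$} if $D_{ij\mu}\le-g$ for all $i\ne j$ and $\mu\in\N_d$.

\begin{lemma}\label{lem:dom}
Let term $j$ dominate at $q$ with margin $g$, and let $re^{3-g}\le\eps\le1/(16d)$. Then the run started at $q$ is captured by term $j$ after one sweep with accuracy $\eps$.
\end{lemma}

\begin{proof}
If $\|p_\nu-b_{j\nu}\|\le1/d$, then
\begin{equation}\label{eq:cos}
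 |\dotprod{b_{i\nu}}{p_\nu}|\le\sqrt{1-s_{ij\nu}^2}+1/d\le e^{-s_{ij\nu}^2/2}(1+2/d).
\end{equation}
Suppose the first $\mu-1$ micro steps have produced tangents at most $1/d$. Then in step $\mu$ we have $\|z\|\le e^2\sum_{i\ne j}e^{D_{ij\mu}}\le\eps$, and (\ref{eq:chart}) gives a tangent at most $2\eps\le1/d$. By induction this holds for all $\mu$. For $p\in\Kp_j$, (\ref{eq:cos}) also gives
\[
 \|M_{\nu,\mu}(p,R_j)\|\le e^3\sum_{i\ne j}|\lambda_i|\exp\Big(-\frac12\sum_{\xi=1}^ds_{ij\xi}^2\Big)\le e^3|\lambda_j|\sum_{i\ne j}e^{D_{ijd}}\le\eps|\lambda_j| .\qedhere
\]
\end{proof}

The second criterion applies when no rank-one tensor is correlated with more than one term.

\begin{defn}[$h$-resolved]
The representation (\ref{eq:b}) is \emph{$h$-resolved} if, for every rank-one tensor $w$ of norm one and every index $j$ that maximises $|\dotprod{u_j}{w}|$,
\[
 |\dotprod{u_i}{w}|\le h\quad(i\ne j)\qquad\text{and}\qquad|\dotprod{R_j}{w}|\le h .
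\]
\end{defn}

Unit vectors satisfy $|\dotprod{a}{y}\dotprod{a'}{y}|\le(1+|\dotprod{a}{a'}|)/2$. Hence every such $w$ satisfies
\begin{equation}\label{eq:pair}
 |\dotprod{u_i}{w}\dotprod{u_j}{w}|\le\prod_{\mu=1}^d\frac{1+|\dotprod{b_{i\mu}}{b_{j\mu}}|}{2}\le\exp\Big(-\frac14\sum_{\mu=1}^ds_{ij\mu}^2\Big).
\end{equation}
In particular, a $\delta$-separated tensor with $\lmax=1$ is $h$-resolved for $h=re^{-\delta d/8}$.

\begin{lemma}\label{lem:res}
Let $b$ be $h$-resolved, let $0<\tau\le\frac12$, and assume $\eps:=4h/\tau^2\le1/(16d)$.
\begin{itemize}
\item[(a)] If $|\lambda_j|\ge\tau$ and $|\dotprod{u_j}{U(q)}|\ge\tau\|U(q)\|>0$, then the run started at $q$ is captured by term $j$ after one sweep with accuracy $\eps$.
\item[(b)] If $\lmax\ge2\tau$, then every $v\in\Mp_b$ equals $v_j^*$ for some $j$ with $|\lambda_j|\ge\lmax-2h$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $p$ consist of unit vectors with $\prod_{\xi\ne\mu}|\dotprod{b_{j\xi}}{p_\xi}|\ge\tau/2$. Insert in mode $\mu$ a unit vector $y$ with $|\dotprod{y}{b_{j\mu}}|\ge1/\sqrt2$. The resulting tensor has correlation larger than $h$ with $u_j$. So $j$ is its maximising index, and $|\dotprod{T_\mu(p,R_j)}{y}|\le h$. Taking $y$ to bisect the smaller angle between the lines through $b_{j\mu}$ and $T_\mu(p,R_j)$ gives
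\[
 \|T_\mu(p,R_j)\|\le\sqrt2\,h .
\]
The same argument, applied in two modes in turn, gives $\|M_{\nu,\mu}(p,R_j)\|\le2h$ whenever $\prod_{\xi\ne\nu,\mu}|\dotprod{b_{j\xi}}{p_\xi}|\ge\tau/2$. After rescaling, $\|M_{\nu,\mu}(p,R_j)\|\le4h\le\eps|\lambda_j|$ on $\Kp_j$. Thus term $j$ is $\eps$-isolated.

Now follow the sweep. By induction the updated components have tangents at most $1/d$, so the product of their cosines is at least $\frac12$. The product of the remaining cosines is at least $\tau$. Hence $\|z\|\le2\sqrt2\,h/\tau^2\le\eps$, and the next tangent is at most $2\eps$.

(b) We have $\|v\|\ge\max_i|\dotprod{b}{u_i}|\ge\lmax-h$. Let $j$ be a maximising index for $w:=v/\|v\|$. Then $|\lambda_j\dotprod{u_j}{w}|\ge\lmax-2h$, so (a) applies to $v$. Since ALS leaves $v$ fixed, $v=v_j^*$.
\end{proof}

\section{Convergence Analysis}\label{sec:analysis}

We begin with separated tensors and take the $q_\nu$ to be standard Gaussian vectors. We use two standard facts \cite[Chapter 2]{Ver18} about variables $Z$ for which $\E e^{|Z|/4}$ is bounded by an absolute constant. First,
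\begin{equation}\label{eq:mgf}
 \E e^{\theta Z}\le1+\theta\,\E Z+C_0\theta^2\qquad(|\theta|\le\tfrac18).
\end{equation}
Second, by Bernstein's inequality, for $1\le\ell\le d$ a sum of at most $d$ independent such variables exceeds its mean by $C_1\sqrt{d\ell}$ with probability at most $e^{-2\ell}$.

\begin{lemma}\label{lem:gauss}
Let $a,a'$ be unit vectors, $s:=\sin\angle[a,a']$ and $Y(y):=\log|\dotprod{a'}{y}/\dotprod{a}{y}|$. Let $y$ be standard Gaussian, and let $\tilde y$ have density $\dotprod{a}{\cdot}^2$ with respect to the law of $y$.
\begin{itemize}
\item[(a)] We have $\E Y(y)=0$ and $\E Y(\tilde y)=-s^2$. In both cases $\E e^{|Y|/4}$ is bounded by an absolute constant.
\item[(b)] For $0<\kappa\le\frac12$ we have $\E\exp\big(\kappa(Y(y)-s^2/2)\big)\le e^{5\kappa^3}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The variables $G=\dotprod{a}{y}$ and $G'=\dotprod{a'}{y}$ are standard Gaussian, so $\E Y(y)=0$. Since $\E[G^2\mid G']=(1-s^2)G'^2+s^2$, we get $\E Y(\tilde y)=-s^2\,\E[(G^2-1)\log|G|]$. The last expectation equals one, by integration by parts. The moment bounds follow from $|Y|\le|\log|G||+|\log|G'||$ and the Cauchy--Schwarz inequality.

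(b) Let $\varphi\in[0,\pi/2]$ be the angle between the two lines. Then $|G'/G|$ is distributed as $|\cos\varphi+W\sin\varphi|$ with $W$ standard Cauchy. The Poisson formula for the upper half plane gives
\begin{equation}\label{eq:cauchy}
 \E e^{\kappa Y(y)}=\frac{\cos(\kappa(\pi/2-\varphi))}{\cos(\kappa\pi/2)}=\cos(\kappa\varphi)+\tan(\kappa\pi/2)\sin(\kappa\varphi).
\end{equation}
This is at most $1+2\kappa^2\varphi\le1+\pi\kappa^2s$. Finally, $\pi\kappa^2s-\kappa s^2/2\le\pi^2\kappa^3/2\le5\kappa^3$.
\end{proof}

\begin{theorem}\label{thm:sep}
For every $\delta\in(0,1]$ there are $c,C>0$, depending only on $\delta$, such that the following holds for $d\ge C$ and every $\delta$-separated tensor (\ref{eq:b}). Put $\ell:=\log(rd)$ and consider a random run with initial guess $q$.
\begin{itemize}
\item[(a)] With probability at least $1-C(\ell^7/d)^{1/6}$, the run is captured after one sweep, with accuracy $\exp(-d^{1/3})$, by the term that maximises $|\lambda_j\dotprod{u_j}{U(q)}|$.
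\item[(b)] Let $\ell\le cd$ and $|\lambda_j|\ge e^{-\sqrt{d\ell}}\lmax$. With probability at least $(rd)^{-C}$, the run is captured by term $j$ after one sweep with accuracy $e^{-\sqrt{d\ell}}$.
\item[(c)] Let $\ell\le cd$. Every $v\in\Mp_b$ is the limit of the run with probability at least $(rd)^{-C}$.
\end{itemize}
\end{theorem}

\begin{proof}
For $t\in[0,1]$ and an index $j$ we construct $q^j$ from $q$. Independently for each $\nu$, with probability $t$, replace $q_\nu$ by a fresh copy of the vector $\tilde y$ of Lemma \ref{lem:gauss} with $a=b_{j\nu}$. The law of $q^j$ has density
\[
 H_j(q)=\prod_{\nu=1}^d\Big(1+t\big(\dotprod{b_{j\nu}}{q_\nu}^2-1\big)\Big)
\]
with respect to the law of $q$. Moreover, $\E Y_{ij\nu}(q^j)=-ts_{ij\nu}^2$.

(a) Put
\[
 \kappa:=(\ell/d)^{1/3},\qquad g:=\frac{8\ell}{\kappa},\qquad t:=\frac{6g}{\delta d},\qquad\vartheta:=t\sqrt{d\ell}=\frac{48}{\delta}(\ell^7/d)^{1/6}.
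\]
We may assume that $\vartheta$ is smaller than a constant depending on $\delta$, since otherwise the claim is empty for large $C$. Let $A_j$ and $A_j'$ be the sets of all $q$ for which
\[
 \log|\lambda_i/\lambda_j|+\sum_{\nu=1}^dY_{ij\nu}
\]
is at most $0$, respectively at most $-3g$, for all $i\ne j$. The $A_j$ cover almost all $q$, and the $A_j'\subset A_j$ are disjoint. We first show that the $A_j'$ have nearly full total measure.

Fix $i\ne j$ and let $Z_\nu:=Y_{ij\nu}(q^j)-Y_{ij\nu}(q)$. These variables are independent and vanish unless $q_\nu$ is replaced. By (\ref{eq:mgf}), $\E e^{\theta Z_\nu}\le1+t(-\theta s_{ij\nu}^2+C_0\theta^2)$. Take $\theta:=\min\{1/8,\delta/(4C_0)\}$. As $t\delta d=6g$, separation gives
\[
 \Prob\Big(\sum_\nu Z_\nu>-3g\Big)\le\exp\big(3\theta g-\tfrac34\theta t\delta d\big)=e^{-3\theta g/2}\le e^{-2\ell}.
\]
Next, $\log H_j(q^j)\le t\sum_\nu(\dotprod{b_{j\nu}}{q^j_\nu}^2-1)$, and this sum has mean $2td\le2\sqrt{d\ell}$. By Bernstein's inequality, $H_j(q^j)\le e^{C\vartheta}$ except with probability $e^{-2\ell}$. If $q\in A_j$ and none of these $r$ exceptional events occurs, then $q^j\in A_j'$ and $H_j(q^j)\le e^{C\vartheta}$. Therefore
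\[
 \Prob(q\in A_j')\ge e^{-C\vartheta}\,\Prob\big(q^j\in A_j',\ H_j(q^j)\le e^{C\vartheta}\big)\ge e^{-C\vartheta}\big(\Prob(q\in A_j)-re^{-2\ell}\big).
\]
Summation over $j$ gives $\Prob(q\in\bigcup_jA_j')\ge e^{-C\vartheta}(1-d^{-2})$.

It remains to show that the lead survives the sweep. On $A_j'$,
\[
 D_{ij\mu}\le-3g+\frac12+\sum_{\nu\le\mu}\big(Y_{ji\nu}-s_{ij\nu}^2/2\big).
\]
By Lemma \ref{lem:gauss}(b), the unconditional probability that the last sum exceeds $g$ is at most $\exp(5\kappa^3d-\kappa g)=e^{-3\ell}$. So, except with probability $d^{-2}$, this happens for no triple $(i,j,\mu)$. Then the term $j$ with $q\in A_j'$ dominates with margin $g$. Since $g\ge\ell+3+d^{1/3}$, Lemma \ref{lem:dom} applies.

(b) Now take $t:=2(C_1+4)\delta^{-1}\sqrt{\ell/d}$, which is at most $\frac12$ for small $c$. For all $i\ne j$ and $\mu$,
\[
 \E D_{ij\mu}(q^j)\le\sqrt{d\ell}-t(\delta d-1)\le-(C_1+3)\sqrt{d\ell}.
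\]
Let $A$ be the set where term $j$ dominates with margin $3\sqrt{d\ell}$. Bernstein's inequality gives $\Prob(q^j\in A)\ge1-rde^{-2\ell}\ge\frac12$. By the Cauchy--Schwarz inequality,
\[
 \tfrac14\le\Prob(q\in A)\,\E H_j(q)^2=\Prob(q\in A)(1+2t^2)^d\le\Prob(q\in A)\,e^{C\ell}.
\]
The claim follows from Lemma \ref{lem:dom}.

(c) Scale $b$ so that $\lmax=1$. Lemma \ref{lem:res}(b), with $h=re^{-\delta d/8}$ and $\tau=\frac12$, shows that $v=v_j^*$ for some $j$ with $|\lambda_j|\ge\frac12$. Apply (b).
\end{proof}

The limits $v_j^*$ differ slightly from the terms. Further rank-one sweeps remove this difference.

\begin{corollary}\label{cor:cp}
Let $b$ be $\delta$-separated, $d\ge C$ and $\ell\le cd$, with suitable $c,C$ depending only on $\delta$. Assume $|\lambda_j|\ge\lambda_*:=e^{-\sqrt{d\ell}}\lmax$ for all $j$.
\begin{itemize}
\item[(a)] With probability at least $1-1/d$, all of $v_1^*,\dots,v_r^*$ occur among the limits of $\lceil(rd)^{C+1}\rceil$ independent random runs. They are exactly the limits of norm greater than $\lambda_*/2$.
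\item[(b)] Start with $w_j=v_j^*$. In each round, replace every $w_j$ by the result of one sweep for the tensor $b-\sum_{i\ne j}w_i$, started at $w_j$. Then $w_j\to\lambda_ju_j$ for all $j$, R-linearly with factor $4e^{-\delta d/4}$ per round.
\end{itemize}
\end{corollary}

\begin{proof}
Let $\lmax=1$. By Theorem \ref{thm:sep}(b), some term is missed with probability at most $re^{-rd}\le1/d$. Lemma \ref{lem:local}(b) gives $\|v_j^*\|>\lambda_*/2$. Conversely, if an iterate has norm greater than $\lambda_*/2$, then Lemma \ref{lem:res}(a) applies to it with $\tau=\lambda_*/4$ and $h=re^{-\delta d/8}$. This proves (a).

For (b), write $w_i=\lambda_i'U(p^i)$ with $p^i\in\Kp_i$. Let $\eta$ be the largest of all $|\lambda_i'/\lambda_i-1|$ and $\|p^i_\mu-b_{i\mu}\|$. Initially $\eta\le1/d$, by Lemma \ref{lem:local}. Telescoping writes $\lambda_iu_i-w_i$ as a sum of $d+1$ rank-one tensors. In each of them either the coefficient or one factor has size at most $\eta$, and the other factors are $b_{i\xi}$ or $p^i_\xi$. As in (\ref{eq:cos}), their inner products with $p_\xi$, for $p\in\Kp_j$, are at most $e^{-s_{ij\xi}^2/2}(1+6/d)$ in modulus. Hence on $\Kp_j$
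\[
 \Big\|M_{\nu,\mu}\Big(p,\sum_{i\ne j}(\lambda_iu_i-w_i)\Big)\Big\|\le C'rd\,e^{-\delta d/2}\eta\le e^{-\delta d/4}\eta\,|\lambda_j|
\]
with an absolute constant $C'$. By Lemma \ref{lem:local}, the new value of $\eta$ is at most $4e^{-\delta d/4}\eta$.
\end{proof}

We turn to the random model of Example \ref{ex:random}. From now on $n$ and $\rho>1$ are fixed, constants may depend on them, and the $q_\nu$ are unit vectors. Put
\[
 m(\alpha):=\E|x|^\alpha,\qquad\Lambda:=\log m,\qquad I(\alpha):=\alpha\Lambda'(\alpha)-\Lambda(\alpha).
\]
The function $\Lambda$ is smooth and strictly convex on $(-1,\infty)$, and $\Lambda'(\alpha)\to0$ as $\alpha\to\infty$. The function $I$ increases on $[0,\infty)$. Since $m(2)=1/n$,
\begin{equation}\label{eq:I2}
 I(2)=2\Lambda'(2)+\log n=\log\rho_n .
\end{equation}

\begin{lemma}\label{lem:land}
Let $\rho<n$. There is $c_0>0$ such that $b$ is $e^{-c_0d}$-resolved with probability $1-o(1)$ as $d\to\infty$, uniformly for $r\le\rho^d$.
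\end{lemma}

\begin{proof}
Choose $k$ with $\E((1+|x|)/2)^k\le n^{-4}$. By Markov's inequality, the product in (\ref{eq:pair}) exceeds $n^{-d/k}$ for some pair $i\ne j$ with probability at most $r^2n^{-3d}=o(1)$. Otherwise, for every unit rank-one tensor $w$, all correlations $|\dotprod{u_i}{w}|$ but the largest are at most $h_0:=n^{-d/(2k)}$.

Condition on the weights. We may assume $\lmax\le d$. Let $\chi$ be the nearest point map onto $[-h_0,h_0]$, and put $\Psi(w):=\sum_i\lambda_i\chi(\dotprod{u_i}{w})$. For fixed $w$ the summands are independent, symmetric and bounded by $dh_0$. Their total variance is at most $d^2(\rho/n)^d$. For $h=e^{-c_0d}$ with small $c_0$ and large $d$, Bernstein's inequality for bounded variables gives
\[
 \Prob(|\Psi(w)|>h/3)\le2\exp(-e^{c_0d}).
\]
A product of $n^{-2d}$-nets of the $d$ spheres has $e^{O(d^2)}$ points. Passing to the nearest net point changes $\Psi$ by at most $rd^2n^{-2d}\le h/3$. So $\sup_w|\Psi(w)|\le2h/3$ with probability $1-o(1)$. For a maximising index $j$ we have $\dotprod{R_j}{w}=\Psi(w)-\lambda_j\chi(\dotprod{u_j}{w})$, and $dh_0\le h/3$.
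\end{proof}

By Lemma \ref{lem:res}(a), the first sweep only has to reach a constant correlation with a term. Lemma \ref{lem:dom} adds absolute values, which loses too much near the threshold. We have to use the cancellation between the competing terms, and for this we estimate a moment of order $\gamma\le2$. The method is exponential tilting, as in \cite{BR60}.

\begin{lemma}\label{lem:tilt}
Let $\rho<\rho_n$. There are $\kappa,C>0$ and $\eta\in(0,\frac14]$ with the following property. Let $0<\beta\le\frac14$, $d\ge d_0(\beta)$ and $r\le\rho^d$. Let $a_1,\dots,a_d$ be independent uniform unit vectors, let $q$ be fixed, and put $x_\nu:=\dotprod{a_\nu}{q_\nu}$ and $X:=\prod_\nu|x_\nu|$. Define $\sigma$ by
\begin{equation}\label{eq:sigma}
 \Prob(X>\sigma)=\beta/r .
\end{equation}
Then there is $\gamma\in[\eta,2]$ such that for all $\mu\in\N_d$ and all unit vectors $y_1,\dots,y_\mu$,
\begin{align}
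 \E\Big[\prod_{\nu\le\mu}|x_\nu|\ \Big|\ X>\sigma\Big]&\le Ce^{-3\kappa\mu},\label{eq:lead}\\
 \E\Big[\mathbf 1_{X\le\sigma}\prod_{\nu\le\mu}|\dotprod{a_\nu}{y_\nu}|^\gamma\prod_{\nu>\mu}|x_\nu|^\gamma\Big]&\le C\,\frac\beta r\,\sigma^\gamma\sqrt\mu\,e^{\kappa\gamma\mu/2}.\label{eq:rest}
\end{align}
\end{lemma}

\begin{proof}
By the central limit theorem, $\log\sigma>d\Lambda'(0)$ for large $d$. So there is $\alpha>0$ with $d\Lambda'(\alpha)=\log\sigma$. Let $\Prob_\alpha$ have density $X^\alpha/m(\alpha)^d$ with respect to $\Prob$. Under $\Prob_\alpha$ the $a_\nu$ are independent, $S:=\log(X/\sigma)$ has mean zero, and
\begin{equation}\label{eq:change}
 \mathrm d\Prob=e^{-dI(\alpha)}e^{-\alpha S}\,\mathrm d\Prob_\alpha .
\end{equation}
In particular $\beta/r\le e^{-dI(\alpha)}$. By (\ref{eq:I2}) we can fix $\alpha_0\in(0,2)$ with $I(\alpha_0)>\log\rho$. Then $\alpha\le\alpha_0$ for $d\ge d_0(\beta)$. This is where the threshold enters.

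For $\alpha\in[0,2]$, the variance of $\log|x_\nu|$ under $\Prob_\alpha$ is bounded above and below, and its third absolute moment is bounded. The Berry--Esseen theorem therefore holds with a uniform error $C/\sqrt k$ for sums of $k$ of these variables. We draw two consequences.

First, a sum of $k\ge0$ of them lies in a given interval of length one with probability at most $C/\sqrt{k+1}$.

Second, put $\theta:=\min\{1,1/(\alpha\sqrt d)\}\ge1/(2\sqrt d)$. For a large constant $B$ and large $d$,
\[
 \Prob_\alpha(0<S\le B\theta\sqrt d)\ge c\min\{B\theta,1\}-C/\sqrt d\ge c'\theta .
\]
On this event $\alpha S\le B$, so (\ref{eq:change}) gives
\begin{equation}\label{eq:tail}
 \theta\,e^{-dI(\alpha)}\le C\beta/r .
\end{equation}

Let $\mu\le d/2$. Summing the first consequence over unit intervals gives
\[
 \E_\alpha[e^{-\alpha S}\mathbf 1_{S>0}\mid a_1,\dots,a_\mu]\le C\theta .
\]
By (\ref{eq:change}) and (\ref{eq:tail}), the left side of (\ref{eq:lead}) is at most $C(m(\alpha+1)/m(\alpha))^\mu$. Convexity of $\Lambda$ bounds the quotient by $m(3)/m(2)=:e^{-6\kappa}<1$. For $\mu>d/2$, drop the factors with $\nu>\lfloor d/2\rfloor$, which are at most one. This proves (\ref{eq:lead}).

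Let $\gamma:=\alpha+\eta$, where $0<\eta\le\min\{\frac14,2-\alpha_0\}$ is chosen below. Put $x_\nu':=\dotprod{a_\nu}{y_\nu}$. The left side of (\ref{eq:rest}) equals
\[
 e^{-dI(\alpha)}\sigma^\gamma\,\E_\alpha\Big[e^{\eta S}\mathbf 1_{S\le0}\prod_{\nu\le\mu}\Big|\frac{x_\nu'}{x_\nu}\Big|^\gamma\Big]
 \le\frac{C\,e^{-dI(\alpha)}\sigma^\gamma}{\eta\sqrt{d-\mu+1}}\prod_{\nu\le\mu}\E_\alpha\Big|\frac{x_\nu'}{x_\nu}\Big|^\gamma .
\]
Here we again conditioned on $a_1,\dots,a_\mu$ and summed over unit intervals. Since $\mu(d-\mu+1)\ge d$, (\ref{eq:tail}) bounds the fraction by $C\eta^{-1}\sigma^\gamma\sqrt\mu\,\beta/r$.

Under $\Prob$, the variables $x_\nu$ and $x_\nu'$ have the same law. So $Y:=\log|x_\nu'/x_\nu|$ has mean zero, and
\begin{align*}
 m(\alpha)\big(\E_\alpha|x_\nu'/x_\nu|^\gamma-1\big)&=\E\big[|x_\nu'|^\alpha(e^{\eta Y}-1)\big]\\
 &\le\eta\,\E\big[(|x_\nu'|^\alpha-1)Y\big]+\eta^2\,\E\big[Y^2e^{|Y|/4}\big].
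\end{align*}
Now use $1-|x_\nu'|^\alpha\le\alpha|\log|x_\nu'||$ and $m(\alpha)\ge1/n$. We obtain $\E_\alpha|x_\nu'/x_\nu|^\gamma\le1+C_n\eta\gamma$, where $C_n$ depends only on $n$. The choice $\eta\le\kappa/(2C_n)$ proves (\ref{eq:rest}).
\end{proof}

\begin{lemma}\label{lem:first}
Let $\rho<\rho_n$ and $0<\zeta<1$. There are $\beta,\tau>0$ such that the following holds for large $d$ and $r\le\rho^d$. Fix $q$, an index $j$, and weights with
\begin{equation}\label{eq:weights}
 \sum_{i=1}^r\lambda_i^2\le r/\zeta,\qquad|\lambda_j|\ge\zeta .
\end{equation}
Let the factors be random, put $X_i:=|\dotprod{u_i}{U(q)}|$, and take $\sigma$ from (\ref{eq:sigma}). Conditionally on $X_j>\sigma$, we have $|\dotprod{u_j}{v_1}|\ge\tau\|v_1\|>0$ with probability at least $1-\zeta$.
\end{lemma}

\begin{proof}
All probabilities are conditional on $X_j>\sigma$. Put $x_\nu:=\dotprod{b_{j\nu}}{q_\nu}$. By (\ref{eq:lead}) and Markov's inequality there is a constant $B$, independent of $\beta$, such that with probability at least $1-\zeta/3$ we have $\prod_{\nu\le\mu}|x_\nu|\le Be^{-2\kappa\mu}$ for all $\mu$. Then
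\begin{equation}\label{eq:signal}
 \Big|\lambda_j\prod_{\nu>\mu}x_\nu\Big|\ge\frac\zeta B\,\sigma e^{2\kappa\mu}\qquad(\mu\in\N_d).
\end{equation}
Put $R':=\sum_{i\ne j}\lambda_i\mathbf 1_{X_i\le\sigma}u_i$. By (\ref{eq:sigma}), $R'=R_j$ except with probability $\beta$.

The iterates depend on $R'$, so we bound $R'$ uniformly on a set that will contain them. Let $Z_\mu$ be the supremum of $\|T_\mu(p,R')\|$ over all $p$ with
\begin{equation}\label{eq:funnel}
 \dotprod{p_\nu}{b_{j\nu}}=1,\quad\|p_\nu-b_{j\nu}\|\le e^{-\kappa\nu}\quad(\nu<\mu),\qquad p_\nu=q_\nu\quad(\nu>\mu).
\end{equation}
Condition on the factors of $u_j$. In each mode choose an orthonormal basis $y_{\nu1},\dots,y_{\nu n}$ with $y_{\nu1}=b_{j\nu}$. For $k\in\N_n^\mu$ put
\[
 W_k:=\dotprod{R'}{y_{1k_1}\ten\dots\ten y_{\mu k_\mu}\ten q_{\mu+1}\ten\dots\ten q_d},\qquad
 \omega_k:=\prod_{\nu<\mu,\ k_\nu\ne1}e^{-\kappa\nu}.
\]
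Multilinearity gives $Z_\mu\le\sum_k\omega_k|W_k|$. Because the radii in (\ref{eq:funnel}) decrease geometrically,
\[
 \sum_k\omega_k^\eta\le\Omega:=n\prod_{\nu\ge1}(1+ne^{-\kappa\eta\nu})<\infty .
\]
Hence $\E Z_\mu^\gamma\le\Omega^2\max_k\E|W_k|^\gamma$. This follows from subadditivity if $\gamma\le1$, and from Minkowski's inequality if $1<\gamma\le2$.

Each $W_k$ is a sum of independent symmetric variables $\xi_i$. Averaging over their signs first gives $\E|\sum_i\xi_i|^\gamma\le\E(\sum_i\xi_i^2)^{\gamma/2}\le\sum_i\E|\xi_i|^\gamma$. With (\ref{eq:rest}) and $\sum_i|\lambda_i|^\gamma\le2r/\zeta$ we get
\[
 \E Z_\mu^\gamma\le C\beta\zeta^{-1}\sigma^\gamma\sqrt\mu\,e^{\kappa\gamma\mu/2}.
\]
We may assume $B\ge1$. Markov's inequality yields
\[
 \Prob\Big(Z_\mu>\frac{\zeta}{2B}\,\sigma e^{\kappa\mu}\text{ for some }\mu\Big)\le\frac{CB^2\beta}{\zeta^3}\sum_{\mu\ge1}\sqrt\mu\,e^{-\kappa\eta\mu/2}.
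\]
Choose $\beta\le\zeta/4$ so small that this is at most $\zeta/3$.

Suppose none of the three exceptional events occurs, and (\ref{eq:funnel}) holds before micro step $\mu$. By (\ref{eq:signal}), $\|z\|\le\frac12e^{-\kappa\mu}$. So (\ref{eq:chart}) gives a tangent at most $e^{-\kappa\mu}$, and (\ref{eq:funnel}) holds before the next step. The claim follows by induction, with $\tau:=\prod_{\nu\ge1}(1+e^{-2\kappa\nu})^{-1/2}>0$.
\end{proof}

\begin{theorem}\label{thm:below}
Consider the random model with fixed $n$, and let $\rho<\rho_n$. There is $c>0$, and for every $\zeta\in(0,1)$ there is $\beta'>0$, such that for large $d$ and all $r\le\rho^d$ the tensor $b$ has the following properties with probability at least $1-\zeta$.
\begin{itemize}
\item[(a)] For at least $(1-\zeta)r$ indices $j$, a random run is captured by term $j$ after two sweeps, with accuracy $e^{-cd}$, with probability at least $\beta'/r$.
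\item[(b)] The index $j^*$ with $|\lambda_{j^*}|=\lmax$ is one of these, and $\Mp_b=\{v_{j^*}^*\}$.
\end{itemize}
Consequently, if $K_d\to\infty$ arbitrarily slowly, then with probability $1-o(1)$ one of $K_d$ independent random runs is captured after two sweeps with accuracy $e^{-cd}$, and one of $K_d\,r$ runs converges to the best rank-one approximation.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:first} with $\zeta':=\zeta^2/16$. Let $\pi_j$ be the measure of the set of initial guesses with $X_j>\sigma$ and $|\dotprod{u_j}{v_1}|\ge\tau\|v_1\|>0$. For every $b$ the set $\{q:X_j>\sigma\}$ has measure exactly $\beta/r$. For weights satisfying (\ref{eq:weights}) with $\zeta'$, Fubini's theorem shows that the nonnegative variable $\beta/r-\pi_j$ has mean at most $\zeta'\beta/r$. Hence $\pi_j\ge\beta/(2r)$ except with probability $2\zeta'$.

Call $j$ \emph{good} if (\ref{eq:weights}) holds with $\zeta'$ and $\pi_j\ge\beta/(2r)$. Each inequality in (\ref{eq:weights}) fails with probability at most $\zeta'$. So a given $j$ is good except with probability $4\zeta'$. The same holds for $j^*$, which depends on the weights only. By Markov's inequality, more than $\zeta r$ indices fail to be good with probability at most $4\zeta'/\zeta=\zeta/4$.

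By Lemma \ref{lem:land} we may assume that $b$ is $h$-resolved with $h=e^{-c_0d}$. Apply Lemma \ref{lem:res}(a) to the second sweep, with $\min\{\tau,\zeta'/2\}$ in place of $\tau$. This proves the statement in (a) for every good index, with $c=c_0/2$ and $\beta'=\beta/2$.

For $r\ge2$, condition on the second largest modulus of a weight, which we may assume to be at most $d$. The modulus of a standard Gaussian has hazard rate at most $t+1$ at $t$. So $\lmax$ exceeds the second largest modulus by at most $2h$ with probability at most $2h(d+2)=o(1)$. Now (b) follows from Lemma \ref{lem:res}(b).

Since $b$ is $h$-resolved, no run is captured by two terms. Given (a) and (b), the two experiments in the last statement therefore fail with probability at most $e^{-(1-\zeta)\beta'K_d}$ each. As $\zeta$ is arbitrary, the last statement follows.
\end{proof}

The basins are disjoint, so the order $1/r$ in (a) cannot be improved. This extends the observation on regions of almost equal size in Example \ref{ex:orth} to exponentially many non-orthogonal terms.

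It remains to show that $\rho_n$ cannot be improved. An \emph{adaptive method with $L$ measurements} receives the exact values $\dotprod{b}{w_1},\dots,\dotprod{b}{w_L}$. Each $w_l\in\Vp$ may depend measurably on the earlier values and on independent randomness. Neither the rank of $w_l$ nor the computing time is restricted. A sweep of ALS is such a method with $L=nd$.

The next lemma shows that no measurement has larger moments than a rank-one measurement. Its proof is the usual tensorisation by Minkowski's inequality, cf.\ \cite{Bec75}.

\begin{lemma}\label{lem:moment}
Let $u$ be a tensor product of $d$ independent uniform unit vectors in $\R^n$. For all $w\in\Vp$ and real $k\ge2$,
\[
 \E|\dotprod{u}{w}|^k\le m(k)^d\|w\|^k .
\]
\end{lemma}

\begin{proof}
For $d=1$ there is equality. Write $u=a\ten u'$ and $w=\sum_le_l\ten w_l$ with an orthonormal basis $(e_l)$. Integration over $a$ and Minkowski's inequality give
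\[
 \E|\dotprod{u}{w}|^k=m(k)\,\E\Big(\sum_l\dotprod{u'}{w_l}^2\Big)^{k/2}\le m(k)\Big(\sum_l\big(\E|\dotprod{u'}{w_l}|^k\big)^{2/k}\Big)^{k/2}.
\]
The claim follows by induction.
\end{proof}

\begin{theorem}\label{thm:above}
Consider the random model with fixed $n$, and let $\rho>\rho_n$. There is $c>0$ such that the following holds for large $d$, all $r\ge\rho^d$, and every adaptive method with $L\le e^{cd}$ measurements.
\begin{itemize}
\item[(a)] Replace $b$ by a tensor with independent $\mathcal N(0,r/n^d)$ entries that is independent of the $u_j$. This changes the joint law of $(u_1,\dots,u_r)$, the measured values and the output by at most $e^{-cd}$ in total variation.
\item[(b)] If also $r\le n^d$ and the output is a tensor $w$ of norm one, then
\[
 \Prob\Big(\max_j|\dotprod{u_j}{w}|>e^{-cd}\Big)\le2e^{-cd}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) By conditioning on its randomness, we may assume that the method is deterministic. By the Gram--Schmidt process we may assume that $w_1,\dots,w_L$ are orthonormal, a standard reduction for adaptive queries \cite{SER18}. Put $N:=n^d$ and $y_l:=\sqrt{N/r}\,\dotprod{b}{w_l}$. For $y\in\R^L$ let $Q(y)\in\R^{N\times L}$ have as columns the tensors that the method selects when it receives the values $y$. For the Gaussian tensor, $y$ is standard Gaussian and independent of the $u_j$.

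Given the $u_j$, the tensor $\sqrt{N/r}\,b$ is centred Gaussian with covariance
\[
 \Sigma:=\frac Nr\sum_{j=1}^ru_ju_j^T,\qquad\text{and}\qquad\E\Sigma=\Id .
\]
Given also $y_1,\dots,y_{l-1}$, the value $y_l$ has the same conditional Gaussian law as if $w_1,\dots,w_l$ had been fixed in advance. Multiply these conditional densities. On the set where $A(y):=Q(y)^T\Sigma\,Q(y)$ is invertible, the conditional law of $y$ therefore has the density $\phi_{A(y)}(y)$. Here $\phi_A$ is the density of $\mathcal N(0,A)$.

By (\ref{eq:I2}), the function $\eta\mapsto\log(n^{1+\eta}m(2+2\eta))$ vanishes at $0$ and has derivative $\log\rho_n$ there. So we can fix $\eta\in(0,1]$ with
\[
 n^{1+\eta}\,m(2+2\eta)\,\rho^{-\eta}=:e^{-c_1}<1 .
\]
Now fix $y\in\R^L$, so that $Q(y)$ is deterministic. Each entry of $A(y)-\Id$ is the average of $r$ independent centred variables $\xi_j$. The Cauchy--Schwarz inequality and Lemma \ref{lem:moment} give $\E|\xi_j|^{1+\eta}\le4N^{1+\eta}m(2+2\eta)^d$. The von Bahr--Esseen inequality \cite{vBE65} states that $\E|\sum_j\xi_j|^{1+\eta}\le2\sum_j\E|\xi_j|^{1+\eta}$ for such variables. So each entry has $(1+\eta)$-th absolute moment at most $8e^{-c_1d}$, and first absolute moment at most $8e^{-c_1d/2}$. With $\tau:=e^{-c_1d/4}$, we obtain
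\[
 \Prob\big(\|A(y)-\Id\|>\tau\big)\le8L^2\tau\qquad\text{for every fixed }y .
\]
If $\|A-\Id\|\le\tau\le\frac12$, then $\det A\le e^{\tau L}$ and $\|A^{-1}-\Id\|\le2\tau$. Hence
\[
 \phi_A(y)\ge\big(1-\tau L/2-\tau\|y\|^2\big)\phi_{\Id}(y).
\]
The total variation distance is the mass of the positive part of the difference of the two joint laws. By Fubini's theorem it is at most
\[
 \int_{\R^L}\Big(\Prob\big(\|A(y)-\Id\|>\tau\big)+\frac{\tau L}2+\tau\|y\|^2\Big)\phi_{\Id}(y)\,\mathrm dy\le10L^2\tau .
\]
This proves (a) for small $c$.

(b) For the Gaussian tensor, the output is independent of the $u_j$. Choose $k\ge2$ with $m(k)\le n^{-3}$. By Lemma \ref{lem:moment}, the event in (b) then has probability at most $rn^{-3d}e^{kcd}\le e^{-cd}$ for small $c$. Now apply (a).
\end{proof}

\begin{remark}
Let $\rho_n<\rho<n$ and $r=\lceil\rho^d\rceil$. By Lemmas \ref{lem:land} and \ref{lem:res}, the best rank-one approximations are still exponentially close to terms of $b$, with probability $1-o(1)$. So the failure above $\rho_n^d$ comes from the cost of finding the terms. Algebraic methods that read the whole tensor, such as \cite{BCMV}, use more measurements than Theorem \ref{thm:above} allows.
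\end{remark}

\begin{remark}
Two questions remain open. Below the threshold, we have shown that the success probability of a single run stays bounded away from zero. We have not shown that it tends to one when the rank is exponential. Above the threshold, Theorem \ref{thm:above} covers $e^{cd}/(nd)$ sweeps in total, with any restarts and any order of the micro steps. It does not describe the limit after infinitely many sweeps.
\end{remark}

\section{Explicit Examples}

The following three illustrations are obtained in closed form.

\subsection{Example 1}
Let $b=\lambda_1a_1^{\ten d}+\lambda_2a_2^{\ten d}$, with unit vectors at a fixed angle $\varphi\in(0,\pi/2]$. This tensor is $\sin^2\varphi$-separated. By (\ref{eq:cauchy}), the variables $Y_{21\nu}$ have mean zero and variance $\varphi(\pi-\varphi)$. Let $\Phi$ be the standard normal distribution function. Theorem \ref{thm:sep}(a) and the central limit theorem show that the first term captures a random run with probability
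\[
 \Phi\left(\frac{\log|\lambda_1/\lambda_2|}{\sqrt{\varphi(\pi-\varphi)\,d}}\right)+o(1)\qquad(d\to\infty),
\]
uniformly in the weights. For fixed weights this tends to $\frac12$. The weights affect the outcome only when the logarithm of their ratio is at least of order $\sqrt d$.

\subsection{Example 2}
Let $a_0,a_1\in\R^2$ be unit vectors at a fixed angle $\varphi\in(0,\pi/2]$. A greedy choice gives at least $e^{d/8}$ words in $\{0,1\}^d$ with mutual Hamming distance at least $d/4$. Assign to a word $k$ the tensor $a_{k_1}\ten\dots\ten a_{k_d}$. Every linear combination of these tensors is $\delta$-separated with $\delta=\frac14\sin^2\varphi$. Only two different factors occur in each mode, so for $r\ge3$ every factor matrix has coherence one. Nevertheless, Theorem \ref{thm:sep}(c) applies for large $d$, for all weights, and for ranks up to $e^{c(\varphi)d}$.

\subsection{Example 3}
The variable $x^2$ has the beta distribution with parameters $\frac12$ and $\frac{n-1}2$. This gives the second formula in (\ref{eq:rho}) and the following values, where $\gamma_E$ is Euler's constant.
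\[
\begin{array}{c|cccc}
 n&2&3&4&n\to\infty\\ \hline
 \rho_n&e/2\approx1.359&3e^{-2/3}\approx1.540&\sqrt e\approx1.649&e^{2-\gamma_E}/2\approx2.074
\end{array}
\]
Consider random tensors in $(\R^2)^{\ten d}$ with $d\to\infty$. At rank $\lfloor1.35^d\rfloor$, ALS finds a term with $4dK_d$ measurements, for any $K_d\to\infty$. At rank $\lceil1.37^d\rceil$, every method needs exponentially many.

\end{document}
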